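# Independent random inertia accelerates forward-backward splitting near regular solutions: a sharp integral test

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial forward-backward algorithm for variational inclusions, with a fixed step size, the usual summable safeguard, and inertial parameters drawn independently from one distribution. Call a solution regular if the forward-backward map $T$ is differentiable there and the spectrum of $I-T'$ lies in $\{|z-\frac12|\le\frac12,\ |\arg z|\le\vartheta,\ |z|\ge\lambda\}$, where $\vartheta<\pi/2$ and $\lambda>0$. Let $a=\pi/(2(\pi-\vartheta))$, and let $\omega$ be positive and nondecreasing with $\int_0^1\omega(r)\,dr/r<\infty$. We construct a distribution, independent of $\lambda$, that gives the almost sure asymptotic linear rate $c\lambda^a\omega(\lambda)$ at every regular solution. The linearized rate without inertia has order $\lambda$. If the integral diverges, no non-adaptive method attains this rate for all $\lambda$. For finite-dimensional composite convex minimization with a $C^2$ smooth term, regularity holds with $a=1/2$ for almost every linear perturbation. We also give non-asymptotic bounds for strongly convex quadratic and separable problems.

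**Keywords:** Hilbert space; variational inclusion; forward-backward splitting; random inertia; acceleration; convergence rate

**Mathematics Subject Classification:** 47H05, 47J25, 60H25, 90C25

## 1. Introduction

In what follows, $\mathbb H$ is a real Hilbert space, $B:\mathbb H\to\mathbb H$ is $\kappa$-inverse strongly monotone, and $G:\mathbb H\to2^{\mathbb H}$ is maximal monotone. The variational inclusion problem reads:
$$\text{Find }\tilde o\in\mathbb H\text{ such that }0\in(B+G)\tilde o.\tag{1.1}$$
Its solutions are the fixed points of the forward-backward map [21]
$$T=(I+\mu G)^{-1}(I-\mu B).$$
Inertia entered this setting through the work of Alvarez and Attouch [2] and Moudafi and Oliny [23]. We use the form of Lorenz and Pock [22]:
$$w_{k+1}=T\big(w_k+\sigma_k(w_k-w_{k-1})\big).\tag{1.2}$$

Filali et al. [14] recently combined inertial forward-backward steps with viscosity and a nonexpansive mapping. They impose the safeguard $\sigma_k\|w_k-w_{k-1}\|\le\tau_k$ with $\sum\tau_k<\infty$, and their experiments draw $\sigma_k$ *at random*. They prove no rate and leave the comparison of rates for future work. This suggests a question about the core scheme (1.2): can randomness in $\sigma_k$ itself produce acceleration, and how much?

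We say that $w_k\to\tilde o$ *with rate at least* $\rho$ if
$$\limsup_{k\to\infty}k^{-1}\log\|w_k-\tilde o\|\le-\rho .$$
For convex minimization with condition number $1/\lambda$, the plain method has worst-case rate of order $\lambda$. Inertia tuned to $\lambda$ gives $\sqrt\lambda$; see [20] for the local theory. When $\lambda$ is unknown, one can estimate it during the run [24] or use a schedule of restarts [13].

Randomness has also been used. Kalousek [17] and Altschuler and Parrilo [1] accelerate gradient descent on quadratic and separable problems, respectively, by independent step sizes whose law depends on $\lambda$. He and Zhang [16] study time-dependent random schedules for the heavy-ball method. Arjevani and Shamir [3] give obstructions to acceleration with time-invariant coefficients, but for random methods these concern expected errors.

For linear problems with spectrum in a sector of half-angle $\vartheta$, classical potential theory [10] shows that the best polynomial iteration designed for a known $\lambda$ has rate of order $\lambda^a$, where
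$$a=\frac{\pi}{2(\pi-\vartheta)}\in[\tfrac12,1).\tag{1.3}$$
When $\vartheta>0$, constant inertia cannot improve the order $\lambda$ at all, however it is tuned (Example 5.1).

We show that independent, identically distributed (i.i.d.) inertia comes as close to $\lambda^a$ as any non-adaptive method that does not know $\lambda$. For a positive nondecreasing $\omega$, consider the condition
$$\int_0^1\frac{\omega(r)}r\,dr<\infty.\tag{1.4}$$

- Under (1.4), one distribution, depending only on $\vartheta$ and $\omega$, gives almost surely the rate $c\lambda^a\omega(\lambda)$ at every regular solution (Theorem 3.1).
- If (1.4) fails, no non-adaptive method has this rate for all $\lambda$, whatever its memory, step sizes and randomization (Theorem 3.2).
- For finite-dimensional variational inequalities with a $C^1$ sectorial operator $B$, regularity holds for almost every right-hand side (Theorem 4.1).

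Thus $\lambda^a/\log^{1+\delta}(e/\lambda)$ is attained for each $\delta>0$, while $\delta=0$ is impossible for non-adaptive methods. Theorem 3.1 is asymptotic and does not bound the waiting time. Theorem 3.3 gives finite-time bounds for an explicit distribution on quadratic and separable problems. Theorem 4.2 treats composite convex problems with quadratic growth, using independent run lengths instead of independent parameters.

The proof starts from the relation $t_k-1=\sigma_kt_{k+1}$ of accelerated methods [4, 6] and imposes it *in distribution*. This produces a random difference equation of the kind studied by Kesten [19] and by Chamayou and Letac [8]. Fractional powers in Lyapunov exponents of random matrices go back to Derrida and Hilhorst [9], and logarithmic potentials are used for random step sizes in [1].

## 2. Preliminaries

A mapping $B$ is *$\kappa$-inverse strongly monotone* ($\kappa$-ism) if $\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2$ for all $x,y$. For $0<\mu<2\kappa$, the map $T$ is averaged, hence nonexpansive [5].

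Arguments of complex numbers lie in $[-\pi,\pi]$, and $\angle(u,v)\in[0,\pi]$ is the angle between $u$ and $v$. Fix $\vartheta\in[0,\pi/2)$, define $a$ by (1.3), and put
$$\mathbb D_\vartheta=\{z\in\mathbb C\setminus\{0\}:\ |\arg z|\le\vartheta,\ |z-\tfrac12|\le\tfrac12\}.$$
On this set $|z|^2\le\operatorname{Re}z$, so
$$\log|1-z|\le-\tfrac12|z|\cos\vartheta .\tag{2.1}$$

**Definition 2.1.** Let $\lambda\in(0,1]$. A solution $\tilde o$ is *$(\vartheta,\lambda)$-regular* if $T$ is Fréchet differentiable at $\tilde o$ and the complex spectrum of $I-T'(\tilde o)$ lies in $\{z\in\mathbb D_\vartheta:|z|\ge\lambda\}$.

**Definition 2.2.** The *test problem* $z\in\mathbb D_\vartheta$ is given by $\mathbb H=\mathbb C\cong\mathbb R^2$, $Bw=zw$, $G=0$ and $\mu=\kappa=1$. A method is *non-adaptive* if, on every test problem, its iterate after $k$ evaluations is $P_k(z)w_0$. Here $P_k$ is a random polynomial that does not depend on the problem, with $\deg P_k\le k$ and $P_k(0)=1$.

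This class allows any number of inertial terms, variable step sizes, anchoring at $w_0$ and restarts, provided the coefficients are chosen without looking at the iterates.

**Lemma 2.1.** [5] *If $T$ is averaged and has a fixed point, and $\sum\|w_{k+1}-Tw_k\|<\infty$, then $\{w_k\}$ converges weakly to a fixed point.*

**Lemma 2.2.** [6] *Let $F=V_1+V_2$, where $V_1$ is convex with $1/\mu$-Lipschitz gradient and $V_2$ is proper, convex and lower semicontinuous. For $B=\nabla V_1$, $G=\partial V_2$ and all $u,x$,*
$$2\mu F(Tu)+\|Tu-x\|^2\le2\mu F(x)+\|u-x\|^2 .$$

**Lemma 2.3.** (Markov, Remez, Bernstein; see [7]) *Let $J\subset\mathbb C$ be a segment and let $P$ be a polynomial of degree at most $k$.*

*(a) $\max_J|P'|\le2k^2|J|^{-1}\max_J|P|$.*

*(b) If $E\subset J$ has positive length and $D\subset\mathbb C$ is bounded, then $\sup_D|P|\le C^k\sup_E|P|$, with $C$ independent of $P$ and $k$.*

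We also use the identity
$$\alpha\int_0^\infty\log|1-ux|\,\frac{dx}{x^{1+\alpha}}=\frac{\pi}{\sin\pi\alpha}\operatorname{Re}(-u)^\alpha,\qquad 0<\alpha<1,\ u\in\mathbb C.\tag{2.2}$$
For $u<0$, integration by parts reduces it to Euler's integral. It extends by analytic continuation, and to $u\ge0$ by continuity.

## 3. Main contribution

We work under the following assumptions.

**(A₁)** $B$ is $\kappa$-ism, $G$ is maximal monotone, $0<\mu\le\kappa$, and (1.1) has a solution.

**(A₂)** $\tau_k>0$, $\sum\tau_k<\infty$ and $\tau_{k+1}/\tau_k\to1$.

**(A₃)** $\omega:(0,1]\to(0,\infty)$ is nondecreasing and satisfies (1.4).

**Algorithm 3.1.** Forward-backward method with independent inertia

Choose a distribution $\mathcal S$ on $[0,\infty)$ and points $w_0,w_1$.

*Iterative step:* For $k\ge1$, draw $s_k$ from $\mathcal S$ independently of the past, and compute
$$\sigma_k=\min\Big\{s_k,\frac{\tau_k}{\|w_k-w_{k-1}\|}\Big\},\qquad u_k=w_k+\sigma_k(w_k-w_{k-1}),\qquad w_{k+1}=Tu_k,$$
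where $\tau_k/0=\infty$.

**Theorem 3.1.** *Given $\vartheta\in[0,\pi/2)$ and $\omega$ satisfying (A₃), there are a distribution $\mathcal S$ and a constant $c>0$, depending only on $\vartheta$ and $\omega$, such that the following hold under (A₁) and (A₂).*

*(a) Every realization of Algorithm 3.1 converges weakly to a solution.*

*(b) If $\tilde o$ is a $(\vartheta,\lambda)$-regular solution, then almost surely $\sigma_k=s_k$ for all large $k$, and*
$$\limsup_{k\to\infty}\frac1k\log\|w_k-\tilde o\|\le-c\,\lambda^a\omega(\lambda).\tag{3.1}$$
*If in addition $T$ is affine, (3.1) also holds without the safeguard.*

We first construct $\mathcal S$. Take finitely or countably many distinct exponents $\alpha_j\in(a,\frac{1+a}2]$ and weights $m_j>0$ with $\sum m_j=1$. Let $t_*$ be a random variable with
$$\mathbb P(t_*>x)=\sum_jm_jx^{-\alpha_j},\qquad x\ge1.$$
Let $0<p\le\frac14$ and $q=1-p$. Let $t$ equal $1$ with probability $q$ and a copy of $t_*$ with probability $p$. In Lemmas 3.1–3.3, $C$ denotes constants that depend only on $\vartheta$.

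**Lemma 3.1.** *There is a random variable $s\ge0$, independent of $t$, such that*
$$st\overset{d}{=}t-1 .\tag{3.2}$$
*It satisfies $\mathbb P(s=0)=q$. Given $s>0$, it has a density bounded by $\frac43(1+x)^{-3/2}$.*

*Proof.* Suppose first that there are finitely many exponents. The densities of $\log t_*$ and $\log(t_*-1)$ are
$$f(x)=\sum m_j\alpha_je^{-\alpha_jx}\,\mathbf 1_{x\ge0},\qquad g(x)=\sum m_j\alpha_je^{x}(1+e^x)^{-1-\alpha_j}.$$
Put $\varepsilon=p/q\le\frac13$. We seek $\nu\ge0$ of mass $p$ with $\nu+\varepsilon f*\nu=\varepsilon g$. Taking $\nu$ as the density of $\log s$ on $\{s>0\}$ then gives (3.2).

Let $K$ solve $K+\varepsilon f*K=\varepsilon f$ on $[0,\infty)$. Its Laplace transform is $1-1/(1+\varepsilon\hat f)$, where $\hat f(y)=\sum m_j\alpha_j/(y+\alpha_j)$. Since $\hat f'<0$ on the real axis, $1+\varepsilon\hat f$ has one simple real zero to the left of each pole, and these are all its zeros. The corresponding residues of $\hat K$ are positive. So $K$ is a positive combination of decaying exponentials, a continuous analogue of Kaluza's sign rule [18]. In particular, $K$ is decreasing and log-convex, and $\int K=p$.

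The function $\nu=\varepsilon(g-K*g)$ solves the required equation and has mass $p$. It is nonnegative on $(-\infty,0]$, because $g$ increases there. For $x>0$, we use $g\le f$ on $(0,\infty)$ and $\int_{-\infty}^0g\le\frac12$ to get $K*g\le\frac12K+K*f$. Therefore
$$\nu\ge\tfrac56K-\varepsilon(f-g)\quad\text{on }(0,\infty).$$
We have $K(0)=\varepsilon f(0)$ and
$$\frac{K'(0)}{K(0)}=\frac{f'(0)}{f(0)}-\varepsilon f(0)\ge-\tfrac23(1+a)\ge-a-\tfrac12 .$$
Log-convexity gives $K(x)\ge\varepsilon f(0)e^{-(a+1/2)x}$. On the other hand,
$$f(x)-g(x)\le f(0)e^{-ax}\big(1-(1+e^{-x})^{-2}\big)\le\tfrac45f(0)e^{-(a+1/2)x}.$$
The last step follows, with $y=e^{-x}$, from $\sqrt y\,(2+y)\le\frac{(1+2y)(2+y)}{2\sqrt2}\le\frac45(1+y)^2$. Hence $\nu\ge0$. The density bound follows from $\nu\le\varepsilon g$.

For infinitely many exponents, truncate and renormalize the weights. The density bound makes the conditional laws tight in $(0,\infty)$. Both this bound and (3.2) pass to a weak subsequential limit. □

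Let $\mathcal S$ be the law of $s$, and define
$$\varphi(u)=\mathbb E\log|1-ut_*|,\qquad\varrho(r)=\sum_jm_j(\alpha_j-a)r^{\alpha_j},\qquad\gamma=1-a\in(0,\tfrac12].$$

**Lemma 3.2.** *Let $z\in\mathbb D_\vartheta$ with $|z|\le\frac18$, and let $v\in\mathbb C\setminus\{0\}$. Then*
$$\varphi(z)\le-\varrho(|z|)+C|z|,\tag{3.3}$$
$$\Delta(v):=\varphi\big(v+z(1-v)\big)-\varphi(v)\le C|z|\big(1+\angle(v,z)\,|v|^{-\gamma}\big).\tag{3.4}$$

*Proof.* By (2.2), $\varphi=\varphi_0-\varphi_1$, where
$$\varphi_0(u)=\sum\frac{\pi m_j}{\sin\pi\alpha_j}\operatorname{Re}(-u)^{\alpha_j},\qquad\varphi_1(u)=\sum m_j\alpha_j\int_0^1\log|1-ux|\,\frac{dx}{x^{1+\alpha_j}}.$$
The function $\varphi_1$ vanishes at $0$ and is $C$-Lipschitz on $|u|\le\frac12$. Since $a(\pi-\vartheta)=\pi/2$,
$$\cos\big(\alpha_j(\pi-|\arg z|)\big)\le-\sin\big((\alpha_j-a)(\pi-\vartheta)\big)\le-(\alpha_j-a).$$
This proves (3.3).

For (3.4), put $h=z(1-v)$ and consider the segment $u=v+xh$, $0\le x\le1$. By continuity in $v$, we may assume that it avoids $0$ and $1$ and meets the real axis at most once.

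*Case I: $|v|\le\frac14$.* The segment lies in $|u|\le\frac12$. For $\alpha=\alpha_j$,
$$\frac d{dx}\operatorname{Re}(-u)^\alpha=-\alpha|u|^{\alpha-1}|h|\cos\chi,\qquad\chi=\arg h-(1-\alpha)\arg(-u).$$
We have $|\arg h|\le\vartheta+2|v|$ and $\angle(u,h)\le\angle(v,h)\le\angle(v,z)+2|v|$. Consequently
$$\begin{aligned}|\chi|&\le|\arg h|+(1-\alpha)(\pi-|\arg u|)\\&\le\pi-\alpha(\pi-|\arg h|)+\angle(u,h)\le\tfrac\pi2+\angle(v,z)+4|v|.\end{aligned}$$
Thus $-\cos\chi\le\angle(v,z)+4|v|$. Also $|u|^{\alpha-1}\le|u|^{-\gamma}$, and
$$\int_0^1|v+xh|^{-\gamma}dx\le\int_0^1\big||v|-x|h|\big|^{-\gamma}dx\le C|v|^{-\gamma}.$$
Integrating and adding the contribution of $\varphi_1$ gives (3.4).

*Case II: $|v|>\frac14$.* On the segment, $|u|\ge\frac1{12}$ and $|h|\le2|1-u|$. Off $[0,1]$,
$$|\nabla\varphi(u)|=\Big|\sum m_j\alpha_j\int_0^1\frac{y^{\alpha_j-1}}{u-y}\,dy\Big|.$$
This is at most $2/|u|$ for $|u|\ge2$. For $\frac1{12}\le|u|\le2$ it is at most $C(1+|\log|1-u||)$, because the density is $C$-Lipschitz on $[\frac1{24},1]$. Hence $|1-u||\nabla\varphi(u)|\le C$ on the segment. Since $h=z(1-u)/(1-xz)$, we obtain $|\Delta(v)|\le C|z|$. □

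A zero inertial parameter erases the memory of the iteration, so the run splits into independent cycles. Let $s_1,s_2,\dots$ be independent with law $\mathcal S$, and let $N=\min\{j\ge1:s_j=0\}$. On the test problem, with $\zeta=1-z$, one cycle is
$$x_0=1,\qquad x_1=\zeta,\qquad y_j=x_j+s_j(x_j-x_{j-1}),\qquad x_{j+1}=\zeta y_j .$$
Its output $Q(z)=x_N$ is a random polynomial, and its mean length is $\mathbb EN=1/q$.

**Lemma 3.3.** *There is $p\in(0,\frac14]$, depending only on $\vartheta$, such that*
$$\mathbb E\log|Q(z)|\le-p\,\varrho(|z|)\qquad\text{for all }z\in\mathbb D_\vartheta .$$

*Proof.* We always have $|Q(z)|\le|\zeta|\prod_{j<N}(1+2s_j)$, so $\mathbb E\log|Q(z)|\le\log|\zeta|+Cp$. By (2.1) and $\varrho\le1$ on $(0,1]$, this settles the case $|z|>\frac18$ when $p$ is small. Assume now that $|z|\le\frac18$.

*Step 1: an energy that inertia conserves on average.* Define
$$\mathcal E(x',x)=\mathbb E_t\log|x+t(x'-x)|.$$
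For $x\ne0$, this equals $q\log|x'|+p\log|x|+p\,\varphi(1-x'/x)$. By (3.2),
$$\mathbb E_{s_j}\mathcal E(y_j,x_j)=\mathbb E_t\log|x_j+(t-1)(x_j-x_{j-1})|=\mathcal E(x_j,x_{j-1}).\tag{3.5}$$
Put $\xi_j=x_{j-1}/x_j-1$ and $v_j=s_j\xi_j$. Then $y_j=x_j(1-v_j)$ and
$$\xi_1=\frac z\zeta,\qquad\xi_{j+1}=\frac1\zeta\Big(z+\frac{v_j}{1-v_j}\Big)=\frac{z+\zeta v_j}{1-(z+\zeta v_j)}.\tag{3.6}$$
The positive part of $\mathcal S$ has a density, so $x_j$ and $\xi_j$ are almost surely nonzero for $j\le N$. For $j<N$,
$$\mathcal E(x_{j+1},x_j)-\mathcal E(y_j,x_j)=q\log|\zeta|+p\Delta(v_j)\le p\Delta(v_j),$$
whereas $\mathcal E(y_N,x_N)=\log|Q(z)|$.

Let $M_n=\mathcal E(x_n,x_{n-1})$ on $\{N\ge n\}$ and $M_n=\log|Q(z)|$ otherwise. By (3.5),
$$M_1=q\log|\zeta|+p\varphi(z),\qquad\mathbb EM_{n+1}\le\mathbb EM_n+p^{n+1}\,\mathbb E'\Delta(v_n).\tag{3.7}$$
Here $\mathbb E'$ denotes expectation when every $s_j$ has the conditional law given $s_j>0$.

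The density bound gives $\mathbb E'\log^-|1+s\eta|\le C$ uniformly in $\eta\in\mathbb C$, and the same holds with $t_*-1$ in place of $s$. Hence $\mathbb E'\log|x_n|\ge-Cn$ and $\mathcal E(x_n,x_{n-1})\ge\log|x_n|-C$. It follows that $\mathbb E[M_n;N\ge n]\ge-Cnp^{n-1}$. The positive part of $\log|Q(z)|$ is integrable, so
$$\mathbb E\log|Q(z)|\le\liminf_n\mathbb EM_n.\tag{3.8}$$

*Step 2: the error terms.* Put $e_j=\angle(\xi_j,z)$ and $\Omega_j=(e_j+|z|)(1+|\xi_j|^{-\gamma})$. Since $e_1\le2|z|$, we have $\Omega_1\le C$. Adding $z$ to a number does not increase its angle with $z$. The two expressions in (3.6) therefore give
$$e_{j+1}\le e_j+2|z|+\pi\min\{1,|v_j|\},\qquad1+|\xi_{j+1}|^{-\gamma}\le2+|z+\zeta v_j|^{-\gamma}.$$
By the density bound, uniformly in $b\ge0$,
$$\mathbb E'|s-b|^{-\gamma}\le C,\qquad\mathbb E'\big(s/|s-b|\big)^{\gamma}\le C.\tag{3.9}$$
For the second estimate, the integrand is at most $2$ outside $[b/2,2b]$, and the density is at most $C/b$ inside.

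Take $b=|z|/|\zeta\xi_j|$, so that $|z+\zeta v_j|\ge|\zeta\xi_j||s_j-b|$. Using $\min\{1,|v_j|\}\le|v_j|^\gamma$, we obtain, conditionally on $\xi_j$,
$$\mathbb E'|z+\zeta v_j|^{-\gamma}\le C|\xi_j|^{-\gamma},\qquad\mathbb E'\big[\min\{1,|v_j|\}\,|z+\zeta v_j|^{-\gamma}\big]\le C.$$
Thus $\mathbb E'[\Omega_{j+1}\mid\xi_j]\le C(1+\Omega_j)$. From (3.4) and (3.9) with $b=0$,
$$\mathbb E'\Delta(v_n)\le C|z|(1+\mathbb E'\Omega_n)\le C_1^n|z|,$$
where $C_1$ depends only on $\vartheta$.

If $C_1p\le\frac12$, then (2.1), (3.3), (3.7) and (3.8) yield
$$\mathbb E\log|Q(z)|\le-\tfrac38|z|\cos\vartheta-p\varrho(|z|)+Cp|z|.$$
A further decrease of $p$ finishes the proof. □

*Proof of Theorem 3.1.* Since $\|w_{k+1}-Tw_k\|\le\tau_k$, part (a) follows from Lemma 2.1.

*Step 1: choice of the distribution.* For $j\ge0$, put
$$\alpha_j=a+(1-a)2^{-j-1},\qquad m_j\ \text{proportional to}\ 2^j\omega(e^{1-2^j}).$$
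These weights are summable by (1.4) and Cauchy condensation. If $2^j-1\le\log(1/r)<2^{j+1}-1$, the $j$th term of $\varrho$ alone gives $\varrho(r)\ge c'r^a\omega(r)$, with $c'>0$ independent of $j$.

Take $p$ from Lemma 3.3. It suffices to prove the rate $\beta$ for each fixed $0<\beta<qp\varrho(\lambda)$. Translate so that $\tilde o=0$, and write $L=T'(0)$. Then $\|L\|\le1$, and $L$ has spectral radius less than one.

*Step 2: a deterministic bound.* Choose $m$ and $r>0$ such that $\|T^mx\|\le\frac12\|x\|$ for $\|x\|\le r$. For $\|x\|>r$, comparison with $rx/\|x\|$ gives $\|T^mx\|\le\|x\|-r/2$. All $w_k$ with $k\ge1$ lie in the ball of radius $\|w_1\|+\sum\tau_k$. On this ball,
$$\|T^mx\|\le(1-c_0)\|x\|\tag{3.10}$$
for some $c_0>0$. Hence $\|w_{k+m}\|\le(1-c_0)\|w_k\|+\tau_k+\dots+\tau_{k+m-1}$. Dividing by $\tau_{k+m}$ and using (A₂), we find a deterministic $C_0$ with
$$\|w_k\|\le C_0\tau_k,\qquad k\ge1.\tag{3.11}$$

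*Step 3: the linearized iteration.* By Lemma 3.3 and monotone convergence, every point of the spectrum of $I-L$ is the center of a disc $D$ with $\mathbb E\log\sup_D|Q|<-\beta/q$. Finitely many of these discs cover the spectrum. For independent copies $Q_i$ of $Q$, the holomorphic functional calculus gives
$$\|(Q_1\cdots Q_n)(I-L)\|\le C_L\max_D\prod_{i=1}^n\sup_D|Q_i|,$$
with $C_L$ independent of $n$. Apply the $L^1$ law of large numbers on each disc, truncating the logarithms from below if necessary. This provides $n$ such that
$$\mathbb E\log\|(Q_1\cdots Q_n)(I-L)\|<-\beta n/q.\tag{3.12}$$

Starting from the first zero of $\{s_k\}$, group the cycles into blocks of $n$. Block $j$ occupies the times $k_j\le k<k_{j+1}$, and $s_{k_j}=0$. The blocks are i.i.d., and their lengths $l_j$ have mean $n/q$. Let $A_j$ be the product of the $n$ operators $Q_i(I-L)$ of block $j$, and put
$$Z_j=\prod_{k_j\le k<k_{j+1}}2(1+2s_k),\qquad X_j=\log(\|A_j\|+\eta Z_j)+\beta l_j.$$
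We have $\mathbb E\log Z_j<\infty$. By (3.12), we can fix $\eta>0$ with $\mathbb EX_j<0$. The strong law of large numbers then shows that
$$S_j=\sup_{i\ge j}\big(X_j+\dots+X_{i-1}+\log Z_i+\beta l_i\big)<\infty\quad\text{almost surely}.$$

*Step 4: the nonlinear iteration.* Choose $k_*$ such that, for $k\ge k_*$, we have $\tau_{k+1}\ge e^{-\beta}\tau_k$ and $\|Tx-Lx\|\le\eta\|x\|$ whenever $\|x\|\le\tau_k$.

Within block $i$, write $\Pi_k=\prod_{k_i\le l\le k}(1+2s_l)$. By induction, $\|u_k\|$, $\|w_{k+1}\|$ and $s_k\|w_k-w_{k-1}\|$ are at most $\Pi_k\|w_{k_i}\|$. Suppose that $k_i\ge k_*$ and
$$Z_i\|w_{k_i}\|\le\tau_k\qquad\text{for }k_i\le k<k_{i+1}.\tag{3.13}$$
Then the safeguard is inactive throughout the block. A second induction shows that $w_{k+1}$ differs from its linearized counterpart by at most $(k-k_i+1)\eta\Pi_k\|w_{k_i}\|$. Therefore
$$\|w_{k_{i+1}}\|\le(\|A_i\|+\eta Z_i)\|w_{k_i}\|=e^{X_i-\beta l_i}\|w_{k_i}\|.\tag{3.14}$$

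Suppose now that some $j$ with $k_j\ge k_*$ satisfies
$$\|w_{k_j}\|\le e^{-S_j}\tau_{k_j}.\tag{3.15}$$
We claim that $Z_i\|w_{k_i}\|\le\tau_{k_j}e^{-\beta(k_{i+1}-k_j)}$ for all $i\ge j$. Indeed, this bound follows from (3.15), the definition of $S_j$, and (3.14) for the earlier blocks. It in turn implies (3.13) for block $i$, which closes the induction. Thus the safeguard never acts again, and $\|w_k\|=O(e^{-\beta k})$.

*Step 5: (3.15) occurs almost surely.* Choose $M$ with $\mathbb P(S_j\le M)>0$. Choose an integer $b$ with $2C_0(1-c_0)^{\lfloor bn/m\rfloor}\le e^{-M}$. Consider the event that $S_j\le M$ and that all parameters vanish in the $b$ blocks before block $j$. By independence, it has a positive probability, which is the same for all $j>b$. By the ergodic theorem, it occurs for infinitely many $j$ almost surely.

For large $j$, we have $\tau_{k_j-bn}\le2\tau_{k_j}$. On this event, (3.10) and (3.11) therefore imply (3.15).

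Finally, if $T$ is affine and the safeguard is omitted, (3.14) holds for every block. The finiteness of $S_1$ then gives the rate. □

The integral condition cannot be weakened within the class of Definition 2.2. This class contains Algorithm 3.1 with $w_0=w_1$ and no safeguard.

**Theorem 3.2.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing and let $c>0$. Suppose that a non-adaptive method has, on each test problem $z\in\mathbb D_\vartheta$ with $w_0=1$, almost surely the rate at least $c|z|^a\omega(|z|)$. Then (1.4) holds.*

*Proof.* Put $U_k=k^{-1}\log|P_k|$, $U=\limsup U_k$ and $r_0=\cos\vartheta$. The sector $\{0<|z|\le r_0,\ |\arg z|\le\vartheta\}$ lies in $\mathbb D_\vartheta$. By Fubini's theorem, we can fix a realization for which $U(z)\le-c|z|^a\omega(|z|)$ almost everywhere on the sides of this sector, and almost everywhere on each of its arcs $|z|=1/n$.

The function $\sup_kU_k$ is bounded above on some subset of a side that has positive length. By Lemma 2.3(b), the $U_k$ are uniformly bounded above on $|z|\le r_0$.

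The map $w=(-z/r_0)^a$ takes $\{0<|z|<r_0,\ |\arg z|>\vartheta\}$ conformally onto the right half of the unit disc. At almost every point $iy$ of the diameter,
$$U\le-\rho(y),\qquad\rho(y)=cr_0^a|y|\,\omega(r_0|y|^{1/a}).$$
Consider the bounded harmonic function
$$H(w)=\frac1\pi\int_{-1}^1\frac{\operatorname{Re}w}{|w-iy|^2}\rho(y)\,dy .$$
Bound the subharmonic function $U_k+H$ by its integral against harmonic measure, and apply Fatou's lemma. The diameter contributes at most zero. For $|w|\le\frac12$, the harmonic measure of the semicircle is $O(\operatorname{Re}w)$, by reflection. Hence, for some constant $C$,
$$U\le\operatorname{Re}w\,\Big(C-\frac2\pi\int_0^1\frac{\rho(y)\,dy}{(|w|+y)^2}\Big),\qquad|w|\le\tfrac12 .$$

If (1.4) fails, then $\int_0^1\rho(y)y^{-2}dy=\infty$, so the bracket is negative for small $|w|$. On a small circle $|z|=1/n$, we then have $U<0$ outside the sector and $U\le0$ almost everywhere inside it. The mean of $U$ on this circle is negative.

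However, the mean of each $U_k$ is at least $U_k(0)=0$. This contradicts Fatou's lemma. □

For a single exponent $\alpha$, the distribution $\mathcal S$ has a closed form. With independent uniform variables $\upsilon_1,\upsilon_2,\upsilon_3$ on $(0,1)$, take
$$s=\mathbf 1_{\{\upsilon_1\le p\}}\big(\upsilon_2^{-1/(1+\alpha)}-1\big)\,\upsilon_3^{-q/\alpha}.\tag{3.16}$$
Indeed, for purely imaginary $y$,
$$\mathbb Et^y=\frac{\alpha-qy}{\alpha-y},\qquad\mathbb E[s^y;s>0]=p\,\frac{\Gamma(1+y)\Gamma(1+\alpha-y)}{\Gamma(1+\alpha)}\cdot\frac{\alpha}{\alpha-qy}.$$
The product is $p\,\Gamma(1+y)\Gamma(\alpha-y)/\Gamma(\alpha)=\mathbb E[(t-1)^y;t>1]$, which proves (3.2).

**Theorem 3.3.** *Let $\alpha\in(\frac12,\frac34]$, $\theta=\alpha-\frac12$ and $\lambda\in(0,1)$. Run (1.2) with $w_0=w_1$ and independent $\sigma_k$ distributed as in (3.16) with $p=\frac14$. Assume one of the following.*

*(a) $T$ is affine, and its linear part is self-adjoint with spectrum in $[0,1-\lambda]$.*

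*(b) $\mathbb H=\mathbb R^n$, and $T$ acts on each coordinate by a nondecreasing $(1-\lambda)$-Lipschitz function.*

*Then, with $C,c>0$ depending only on $\alpha$,*
$$\mathbb E\|w_k-\tilde o\|^\theta\le C\,d_k\,e^{-ck\lambda^\alpha}\|w_0-\tilde o\|^\theta,\qquad k\ge1,$$
*where $d_k=k^2$ in case (a) and $d_k=n$ in case (b).*

*Proof.* Put $\Psi(u)=\mathbb E|1-ut|^\theta$ for real $u$. Since $t\ge1$, this function decreases on $(-\infty,0]$ and increases on $[1,\infty)$. For $0\le u\le1$,
$$\Psi(u)=p-pc_\alpha u^\alpha+\Big[q(1-u)^\theta+p\alpha\int_0^1\frac{1-(1-ux)^\theta}{x^{1+\alpha}}dx\Big].$$
Here, by integration by parts and with $\mathrm B$ the beta function,
$$c_\alpha=\alpha\int_0^\infty\frac{1-|1-x|^\theta}{x^{1+\alpha}}dx=\theta\big(\mathrm B(1-\alpha,\theta)-\mathrm B(\tfrac12,\theta)\big)>0 .$$
The derivative of the bracket is at most $\theta(1-u)^{\theta-1}\big(\frac{p\alpha}{1-\alpha}-q\big)\le0$. So $\Psi$ also decreases on $[0,1]$, and $\Psi(\lambda)\le1-pc_\alpha\lambda^\alpha$.

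Consider a real recursion $x_{k+1}=\zeta_ky_k$ with $y_k=x_k+\sigma_k(x_k-x_{k-1})$ and $x_0=x_1$. The factor $\zeta_k\in[0,1-\lambda]$ may depend on $\sigma_1,\dots,\sigma_k$. With $t$ independent of the recursion, put
$$W_k=\mathbb E|x_{k-1}+t(x_k-x_{k-1})|^\theta .$$
By (3.2), $W_k=\mathbb E|x_k+t(y_k-x_k)|^\theta$. Replacing $y_k$ by $\zeta_ky_k$ moves $1-y_k/x_k$ toward $1$, so it does not increase the expectation over $t$. The same conclusion is immediate when $x_k=0$. When $\sigma_k=0$, the decrease is at least $pc_\alpha\lambda^\alpha|x_k|^\theta$. Thus
$$W_{k+1}\le W_k-qpc_\alpha\lambda^\alpha\,\mathbb E|x_k|^\theta .$$
Moreover,
$$q\,\mathbb E|x_k|^\theta\le W_k\le\mathbb Et^\theta\,\big(\mathbb E|x_k|^\theta+\mathbb E|x_{k-1}|^\theta\big).$$
Two consecutive steps give $(1+c\lambda^\alpha)W_{k+1}\le W_{k-1}$ for $k\ge2$. Hence, after adjusting $c$, $\mathbb E|x_k|^\theta\le Ce^{-ck\lambda^\alpha}|x_0|^\theta$.

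In case (b), apply this to each coordinate of $w_k-\tilde o$ and sum.

In case (a), $w_k-\tilde o=P_k(I-T')(w_0-\tilde o)$ with $\deg P_k\le k$, and the scalar bound applies to $P_k(z)$ for each $z\in[\lambda,1]$. By Lemma 2.3(a), $|P_k|$ is at least half its maximum on a fraction $1/(4k^2)$ of this interval. So $\max|P_k|^\theta$ is at most $8k^2$ times the mean of $|P_k|^\theta$. Take expectations and use the spectral theorem. □

**Remark 3.1.** In case (a), Markov's inequality shows that $O(\lambda^{-\alpha}\log\frac2{\lambda\epsilon\delta})$ iterations give relative error $\epsilon$ with probability $1-\delta$, in any dimension. Case (b) covers separable composite convex problems whose smooth part is $\lambda/\mu$-strongly convex, with $\mu\le\kappa$.

## 4. Applications

### 4.1. The variational inequality problem

Let $V:\mathbb R^n\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For $b\in\mathbb R^n$, consider
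$$\text{Find }\tilde o\text{ such that }\langle B\tilde o-b,w-\tilde o\rangle+V(w)-V(\tilde o)\ge0\quad\text{for all }w.\tag{4.1}$$
This is (1.1) for the operators $B-b$ and $\partial V$. We call a $C^1$ map $B$ *$\vartheta$-sectorial* if
$$|\operatorname{Im}\langle B'(w)x,x\rangle|\le\tan\vartheta\,\operatorname{Re}\langle B'(w)x,x\rangle\qquad\text{for all }w\in\mathbb R^n,\ x\in\mathbb C^n.$$
The next argument follows the generic perturbation approach of [11].

**Theorem 4.1.** *Let $B$ be $C^1$, $\kappa$-ism and $\vartheta$-sectorial, and let $0<\mu\le\kappa$. For Lebesgue almost every $b$, every solution of (4.1) is $(\vartheta,\lambda)$-regular, where $\lambda>0$ is the least modulus of an eigenvalue of $I-T'(\tilde o)$. For such $b$, if a solution exists and (A₂), (A₃) hold, then (3.1) holds almost surely.*

*Proof.* Put $P=(I+\mu\partial V)^{-1}$ and $\Theta(y)=(y-Py)/\mu+B(Py)$. Let $E$ be the set of points at which $P$ is not differentiable or $\Theta'$ is singular. Both maps are Lipschitz, so $\Theta(E)$ is null by Rademacher's theorem and the area formula [12].

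Let $b\notin\Theta(E)$, let $\tilde o$ be a solution, and put $y=\tilde o-\mu(B\tilde o-b)$. Then $Py=\tilde o$ and $\Theta(y)=b$, so $y\notin E$. With $J=P'(y)$ and $M=\mu B'(\tilde o)$,
$$T'(\tilde o)=J(I-M),\qquad\det\big(I-T'(\tilde o)\big)=\det\big(I-(I-M)J\big)=\det\big(\mu\Theta'(y)\big)\ne0 .$$

The map $P$ is a nonexpansive gradient of a convex function, so $J$ is symmetric and $0\preceq J\preceq I$. Since $\operatorname{Re}\langle Mx,x\rangle\ge\|Mx\|^2$, the numerical range of $M$ lies in the convex set $\mathbb D_\vartheta\cup\{0\}$, which contains $1$.

The eigenvalues of $I-T'(\tilde o)$ are those of $I-J+J^{1/2}MJ^{1/2}$. The numerical range of this matrix consists of convex combinations of $1$ and points of the numerical range of $M$. The eigenvalues are nonzero, so they lie in $\mathbb D_\vartheta$. □

### 4.2. The convex optimization problem

Let $F=V_1+V_2$ be as in Lemma 2.2. If $V_1\in C^2(\mathbb R^n)$, Theorem 4.1 applies with $\vartheta=0$. For each $\delta>0$, a single distribution therefore gives the almost sure rate
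$$c\sqrt\lambda\big/\log^{1+\delta}(e/\lambda)$$
for almost every linear perturbation of $F$ that has a minimizer. No further structure is required of $V_2$.

Regularity can be replaced by quadratic growth if we randomize the lengths of the inertial runs. The scheme below is related to restart schedules [13] and to Hamiltonian descent with random integration times [15].

**Algorithm 4.1.** Inertia with independent run lengths

Let $b_n$, $n\ge1$, be the probabilities proportional to $n^{-2}\omega(\min\{1,9/n^2\})$.

*Iterative step:* Draw a length $\ell$ from this law, independently of the past. Perform $\ell$ steps of (1.2), with $\sigma_k=0$ in the first step and $\sigma_k=1$ in the others.

**Theorem 4.2.** *Assume (A₃). Let $F$ be as in Lemma 2.2 on any Hilbert space, with a nonempty set of minimizers $\Phi$. Suppose that, for some $\lambda\in(0,1]$,*
$$2\mu\big(F(w)-\min F\big)\ge\lambda\operatorname{dist}(w,\Phi)^2\qquad\text{for all }w.$$
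*Start Algorithm 4.1 in the domain of $F$. Then almost surely $F(w_k)-\min F\to0$ with rate at least $c\sqrt\lambda\,\omega(\lambda)$, where $c>0$ depends only on $\omega$.*

*Proof.* A run has the form $x_{-1}=x_0$, $x_{i+1}=T(2x_i-x_{i-1})$. Let $\tilde o$ be the minimizer nearest to $x_0$, and put
$$F_i=2\mu\big(F(x_i)-\min F\big),\qquad D_i=F_0-F_i,\qquad h_i=\|x_i-\tilde o\|^2.$$
Lemma 2.2 with $x=x_i$ shows that $F_i+\|x_i-x_{i-1}\|^2$ is nonincreasing. Thus $D_i\ge\|x_i-x_{i-1}\|^2$. The same lemma with $x=\tilde o$ gives
$$h_{i+1}-2h_i+h_{i-1}\le2\|x_i-x_{i-1}\|^2-F_{i+1}\le2D_i+D_{i+1}-F_0 .$$
Multiply by $n-i$ and sum over $0\le i<n$. Since $h_n\ge0$ and $h_0\le F_0/\lambda$,
$$\frac{n^2}2F_0\le\frac{F_0}\lambda+3n\sum_{i=1}^nD_i .$$
For $n=\lceil2/\sqrt\lambda\rceil\le3/\sqrt\lambda$, this yields $\sum_{i\le n}D_i\ge nF_0/12$. The $b_i$ are nonincreasing, so
$$\mathbb EF_\ell\le(1-nb_n/12)F_0\le\big(1-c'\sqrt\lambda\,\omega(\lambda)\big)F_0 .$$
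Markov's inequality and the Borel–Cantelli lemma give the almost sure rate $c'\sqrt\lambda\,\omega(\lambda)$ per run. Within a run, $F_i\le F_0$. Finally, (1.4) gives $\mathbb E\ell<\infty$, so the law of large numbers converts runs into iterations. □

### 4.3. Image restoration problem

Consider $\min_w\frac12\|Aw-y\|^2+V(w)$, where the blur matrix $A$ is injective and $V$ is any proper, convex, lower semicontinuous regularizer, such as total variation. Suppose that the noise in $y$ has a density. Then $b=A^\top y$ has a density as well. For $\mu\le\|A\|^{-2}$, Theorem 4.1 shows that the solution is almost surely regular with $\vartheta=0$. Hence (3.1) holds with $a=\frac12$.

## 5. Comparison with other choices of inertia

**Example 5.1.** (Constant inertia) Let $\vartheta>0$. With $\sigma_k\equiv\sigma\in\mathbb R$, the characteristic polynomial of (1.2) on the test problem $z$ is
$$(x-1)\big(x-(1-z)\sigma\big)+zx.$$
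For $\sigma=1$, its roots are $1-z\pm i\sqrt{z(1-z)}$. At a fixed small nonreal $z_0\in\mathbb D_\vartheta$, one of them lies outside the unit disc. This persists for $|\sigma-1|\le\delta$, with some $\delta\in(0,1)$.

Now take $z=\lambda$ small. If $\sigma>1+\delta$, the product of the roots exceeds one. If $\sigma<1-\delta$, the polynomial changes sign on $[1-2\lambda/\delta,1]$.

So every constant $\sigma$, even one chosen with knowledge of $\lambda$, has worst-case rate $O(\lambda)$ over $\{z\in\mathbb D_\vartheta:|z|\ge\lambda\}$. For $\vartheta=\pi/4$, Theorem 3.1 gives $\lambda^{2/3}$ up to a logarithmic factor.

**Example 5.2.** (Inertia bounded below one) Let $\sigma_k\in[0,\sigma]$ be chosen in any way, with $\sigma<1$, as in the parameter range of [14]. Take $z=\lambda\le(1-\sigma)^2/4$ and $w_0=w_1=1$. The numbers $r_k=1-w_k/w_{k-1}$ satisfy
$$r_1=0,\qquad r_{k+1}=\lambda+(1-\lambda)\frac{\sigma_kr_k}{1-r_k}.$$
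Induction gives $0\le r_k\le2\lambda/(1-\sigma)$, so the rate is $O(\lambda)$. Random selection within such a range changes only the constant.

## 6. Conclusions

Independent draws of one inertial parameter from a fixed distribution accelerate forward-backward splitting at regular solutions. This includes nonsymmetric problem classes on which no constant inertia improves the order of the rate. Among rates $\lambda^a\omega(\lambda)$ with $\omega$ nondecreasing, independent inertia attains, up to a constant, exactly those available to arbitrary non-adaptive methods, namely those satisfying (1.4).

We have not bounded the waiting time in Theorem 3.1, and we have not determined what independent inertia can achieve at solutions where $T$ is not differentiable. The rates concern the scheme (1.2), without a viscosity term or an additional fixed point constraint.
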